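# Short-Horizon Rewards for Temporal Tasks in Stochastic Games Exist, but Must Observe Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free reinforcement learning (RL) handles a linear temporal logic (LTL) task in an unknown stochastic game by converting a parity automaton for the task into discounted rewards. The known conversions that work for all tasks have an effective horizon that is exponential in the number of colors of the automaton. We identify the cause of this growth and remove it. We first consider reward schemes that observe the visited states but not the actions. On games with recurrence time $T$, the shortest horizon with which such a scheme can approximate the worst-case satisfaction probability is $\Theta(T^d)$, where $d\ge2$ is the alternation depth of the task. The lower bound allows unlimited memory, randomization and auxiliary moves by both players. We then construct a model-free scheme that also observes the actions. For every LTL task, it achieves error $\epsilon$ on product games with $n$ states with horizon $120\,n^4T^2/\epsilon^2$, whatever the number of colors. It adds only polylogarithmically many bits to the state. A near-optimal controller is obtained from polynomially many value estimates for this scheme.

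## I. Introduction

Linear temporal logic (LTL) describes control tasks, such as surveillance and persistence, that constrain the whole infinite behavior of a system [1]. When no model of the environment is available, such a task can be translated into rewards and passed to a standard reinforcement learning (RL) algorithm [2]. The usefulness of the translation depends on its *effective horizon*, the number of steps over which rewards still matter. The horizon sets the length of the episodes and governs the convergence of value-based learning.

An adversarial environment is modeled as a stochastic game (SG), and the task as a deterministic parity automaton (DPA) with $\kappa$ colors. Hahn et al. [3] and Bozkurt, Wang, Zavlanos and Pajic [4] gave model-free translations for this setting. Like the earlier reductions in [5], [6], they give each color its own time scale. The horizon is therefore of order $\varepsilon^{-\kappa}$ for a small parameter $\varepsilon$. Explicit sufficient parameters for a reduction of this kind were derived in [7].

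Two remedies are proposed in [4]. Lazy color generation postpones the use of new time scales, but needs all of them in the worst case. The three-color approximation uses only three time scales, but may lose optimality. This leaves open whether a translation can be correct for every task and still have a horizon whose exponent does not grow with the task.

Other results do not settle the question. No fixed horizon works for all environments [8], [9], so any bound must involve a parameter such as the recurrence time of [10]. For average rewards in Markov decision processes (MDPs), reward machines that read only labels are insufficient [8], while a machine that stores the set of all observed transitions suffices [11]. Horizon bounds for games with reachability objectives are given in [12]. The quasi-polynomial separating automata for parity games [13], [14] concern deterministic transitions, and the recent quasi-polynomial algorithm for SGs [15] takes the transition probabilities as input.

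We show that the answer depends on whether the rewards may observe the actions. The translations in [3], [4], applied to games with labeled states, do not observe them. This is natural, because the task itself depends only on the states. We prove that the best horizon of any such *action-blind* scheme is $\Theta(T^d)$, where $T$ is the recurrence time and $d$ is the length of the longest alternating chain of the task in the sense of Wagner [16] (Theorem 1). Thus, the rewards of [4] attain the optimal exponent in their class once redundant colors are removed. No refinement of lazy color generation or of the three-color approximation within this class can lower it.

We then give a scheme that observes the actions and has horizon $O(n^4T^2/\epsilon^2)$ for *every* task (Theorem 2). The players bid colors for the right to repeat a random transition until they like its outcome, and a small automaton judges the resulting colors. The bidding adapts the gadget of Chatterjee, Jurdziński and Henzinger [17], which needs the transition graph and preserves only almost-sure winning. Our scheme needs no model and preserves the satisfaction probability up to $\epsilon$. The judge is a time-bounded separating automaton, a notion introduced by Kozachinskiy and Vyalyi [18].

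Section II formulates the problem. Section III treats action-blind schemes, and Section IV presents the new scheme. Section V derives controllers from it, Section VI works out two examples, and Section VII concludes.

## II. Preliminaries and Problem Formulation

### A. Stochastic Games and Parity Automata

A (turn-based) SG $\mathcal G$ has a finite state set $S$, an initial state, a finite action set $A$, transition probabilities, and a labeling $L:S\to\Sigma$. Each state is owned by the controller or by the adversary, and its owner chooses the action.

For an LTL task $\varphi$, we fix a DPA with state set $Q$, transition function $\delta$, and coloring $C:Q\times\Sigma\to\{0,\dots,\kappa-1\}$. A word satisfies $\varphi$ if and only if the largest color that its run sees infinitely often is odd. We say that odd colors *favor* the controller and even colors favor the adversary. We use nothing else about LTL, so our results hold for all $\omega$-regular tasks.

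The *product game* has states $\langle s,q\rangle$. Such a state has the owner and actions of $s$ and the color $C(q,L(s))$, and its successors have automaton state $\delta(q,L(s))$. We write $X$ for the set of reachable product states, $P(x,a,y)$ for their transition probabilities, and $C(x)$ for their colors. Throughout, $n$ is an integer with $n\ge\max\{4,|S||Q|\}$.

In the product game, each player has a pure memoryless strategy that is optimal from every state against all strategies of the opponent, and the two players' values sum to one [19]. We denote the controller's value at the initial state by $\mathrm{Val}(\mathcal G)$. It is the largest worst-case probability of satisfying $\varphi$.

A pure memoryless strategy pair induces a Markov chain on $X$, which almost surely reaches a bottom strongly connected component (BSCC). We use the following variant of the parameter in [10]. It is finite for every game.

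**Definition 1.** A game has **recurrence time** at most $T$ if, under every pure memoryless strategy pair in the product game:

1. from every state, a BSCC is reached within $T$ steps in expectation;
2. for any states $x,y$ of the same BSCC, possibly equal, the next visit to $y$ from $x$ occurs within $T$ steps in expectation.

A *loop* at $q\in Q$ is a nonempty word that leads the DPA from $q$ back to $q$. Its color is the largest color seen along the way.

**Definition 2.** The **alternation depth** $d$ of $\varphi$ is the largest number such that some reachable $q\in Q$ has loops with colors $c_1<\dots<c_d$ of alternating parity.

Clearly $d\le\kappa$. The number $d$ does not depend on the choice of the DPA [16].

### B. Reward Schemes

**Definition 3.** A **reward scheme** $\mathcal R$ has a countable set of memory states, one of which is initial. It runs alongside the product game, and both players see the configuration $(x,m)$ formed by the product state and the memory state. The configuration determines which of two kinds of **move** comes next:

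- a **message**, in which a designated player picks a symbol from a finite set and $x$ does not change;
- a **step**, in which the owner of $x$ picks an action and the next state is drawn from $P$.

After each move, the scheme either enters a new memory state or stops and declares a winner. It does so with probabilities that depend on the configuration and on the symbol, or on the action and the next state. The scheme may depend on everything about the game except its transition probabilities. It is **action-blind** if its probabilities after a step do not depend on the action.

Stopping is a way of writing discounted rewards. Suppose that a move stops the scheme with probability $1-\gamma$ and makes the controller the winner with probability $r\le1-\gamma$. This corresponds to reward $r$ and discount factor $\gamma$, and the controller's winning probability equals the expected return. All three schemes of [4] are action-blind. Their levels are memory states, and the decision to focus on a color is a message.

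The **horizon** of $\mathcal R$ on $\mathcal G$ is the supremum, over all strategy pairs, of the expected number of moves. For a constant discount factor $\gamma$, it is $1/(1-\gamma)$. Conversely, a scheme with horizon $H$ can be run with a terminal reward and the single discount factor $1-\epsilon/H$, which changes each expected return by at most $\epsilon$.

If the horizon is $H<\infty$, truncating after $t$ moves changes each winning probability by at most $H/t$. By backward induction, the controller's winning probability therefore has a minimax value $V_{\mathcal R}(\mathcal G)$. Both players can approach this value with strategies that depend only on the configuration and the number of moves made.

### C. Problem Statement

We call $\mathcal R$ **$\epsilon$-faithful** on $\mathcal G$ if $|V_{\mathcal R}(\mathcal G)-\mathrm{Val}(\mathcal G)|\le\epsilon$.

**Problem 1.** Given $\varphi$, $n$, $T$ and $\epsilon\in(0,1/2)$, find a reward scheme with a short horizon and few memory states that is $\epsilon$-faithful on all games with at most $n$ product states and recurrence time at most $T$.

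## III. The Optimal Horizon of Action-Blind Schemes

In this section, we determine the exponent of $T$ in the best horizon of an action-blind scheme.

**Theorem 1.** *Let $\varphi$ have alternation depth $d\ge2$. There is an integer $\ell$, depending only on the DPA, such that the following hold.*

*(a) For every $T>6d\ell$, there are two SGs $\mathcal G_1$ and $\mathcal G_0$ that differ only in their transition probabilities. They have at most $(d+2)\ell$ states, recurrence time at most $T$, and values $1$ and $0$ respectively. Every action-blind scheme with horizon at most $H$ on both satisfies*

$$V_{\mathcal R}(\mathcal G_1)-V_{\mathcal R}(\mathcal G_0)\le\frac{H}{\big(T/(6d\ell)\big)^d-1}.\tag{1}$$

*In particular, if the scheme is $\epsilon$-faithful on both, then $H\ge(1-2\epsilon)\big[(T/(6d\ell))^d-1\big]$.*

*(b) For every $T\ge1$, some action-blind scheme with one memory state and horizon at most $(3T/\epsilon)^d$ is $\epsilon$-faithful on all games with recurrence time at most $T$.*

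The reason for (a) is that an action-blind scheme cannot tell a random transition from a randomized choice. We first construct two games that exploit this.

### A. Ladder Games

Let $w_1,\dots,w_d$ be loops at $q$ with colors $c_1<\dots<c_d$ as in Definition 2. Let $w_0$ be a nonempty word leading the DPA to $q$, and put $w_{d+1}=w_{d-1}$. Let $\ell$ be the largest length of these words, and set $\theta=3d\ell/T<1/2$.

For $i=0,\dots,d+1$, *rung* $i$ is a path of states whose labels spell $w_i$. A rung is always entered at its first state. The game starts on rung $0$, which leads to rung $1$. Rung $d+1$ leads to itself.

For $1\le i\le d$, the last state of rung $i$ has two actions, *up* and *down*. This state, and with it the rung, belongs to the player whom $c_i$ does not favor. Going up leads to rung $i+1$, and going down leads to rung $\max\{i-1,1\}$. All other states have a single action and belong to the controller.

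The *designated winner* is the controller in $\mathcal G_1$ and the adversary in $\mathcal G_0$. In each game, rungs $1,\dots,d$ are of two alternating types.

- The designated winner's rungs are *random*. Under either action, the game goes up with probability $\theta$ and down otherwise.
- The other player's rungs are *chosen*. The game moves as the action says, except that both actions lead down from rung $d$.

**Lemma 1.** *We have $\mathrm{Val}(\mathcal G_1)=1$ and $\mathrm{Val}(\mathcal G_0)=0$. Both games have recurrence time at most $T$.*

*Proof.* The DPA is in state $q$ whenever a rung $i\ge1$ is entered. Hence, each state of the SG occurs in at most one reachable product state, and the largest color on rung $i$ is $c_i$ for $1\le i\le d$.

If rung $d+1$ is reached, then rung $d$ is random, so $c_{d-1}$ favors the designated winner. Otherwise, the highest rung visited infinitely often is almost surely a chosen rung, because a random rung that is visited infinitely often is left upward infinitely often. Its color again favors the designated winner. This gives the values.

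Now fix a pure memoryless strategy pair, so that every chosen rung has one successor. A communicating class among rungs $1,\dots,d$ is then either a single chosen rung, or a random rung together with those neighbors that lead to it. In a class of the second kind, at least every second traversed rung is the random one, and each of its two moves has probability at least $\theta$.

A transient class is therefore left within $2\ell/\theta$ steps in expectation. In a bottom class, any given state is next visited within $2\ell/\theta+\ell\le T$ steps in expectation. A BSCC is reached within $\ell+2d\ell/\theta\le T$ steps in expectation. ∎

*Proof of Theorem 1(a).* Take a controller strategy $\mu$ for $\mathcal R$ on $\mathcal G_1$ and an adversary strategy $\nu$ for $\mathcal R$ on $\mathcal G_0$, both depending only on the configuration and the number of moves. We define replies to them.

- In $\mathcal G_1$, the adversary sends the messages prescribed by $\nu$ and plays *up* with probability $\theta$ on its rungs.
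- In $\mathcal G_0$, the controller sends the messages prescribed by $\mu$ and plays *up* with probability $\theta$ on its rungs.

Since $\mathcal R$ is action-blind, the two configuration processes have the same transition law except for the step out of rung $d$. That step goes up with probability $\theta$ in the game where rung $d$ is random, and it never goes up in the other game. We couple the processes so that they agree unless rung $d+1$ is entered. The two winning probabilities then differ by at most the probability $z$ of entering this rung by the time the scheme stops.

To bound $z$, consider the game where rung $d$ is random. Let $\rho=(1-\theta)/\theta>T/(6d\ell)$. Define $F=0$ on rung $0$ and $F=\rho^{i-1}-1$ on rung $i\ge1$. Since $\theta\rho+(1-\theta)/\rho=1$, a step out of any of the rungs $2,\dots,d$ preserves $F$ in expectation. A step out of rung $1$ increases it by $\theta(\rho-1)\le1$ in expectation. No other move changes $F$.

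The expected final value of $F$ is thus at most the expected number of moves, which gives $z(\rho^d-1)\le H$. Letting $\mu$ and $\nu$ approach optimality proves (1). ∎

The same obstacle applies to the choice of actions. Give the initial state a second action that leads, with probability $1/2$ each, to paths completing the words $w_0w_1^\omega$ and $w_0w_2^\omega$. The controller should enter the ladder in $\mathcal G_1$ and take the new action in $\mathcal G_0$. For a scheme that begins with this step, the new action has the same value in both games. Hence, the two margins by which the scheme prefers the correct action sum to at most the right-hand side of (1).

### B. A Matching Scheme

For the upper bound, we use the rewards of [4] after removing redundant colors in the manner of [20].

*Proof of Theorem 1(b).* For a reachable DPA transition $e$, let $\Gamma(e)$ be the set of colors of the loops that use $e$. List $\Gamma(e)$ in increasing order, and let $D(e)$ be the number of maximal runs of equal parity in the list. All these loops can be started at the source of $e$, so $D(e)\le d$.

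Set $\varepsilon=\epsilon/(3T)$. After a step from a product state whose DPA transition is $e$, the scheme stops with probability $\varepsilon^{D(e)}$, and the winner is the player favored by $\min\Gamma(e)$. If $\Gamma(e)$ is empty, we take $D(e)=1$ and an arbitrary winner. The horizon is at most $\varepsilon^{-d}$.

Fix a pure memoryless strategy pair. In each BSCC, select a state $x^*$ with the largest color $c$, and let $e^*$ be its DPA transition. Some loop of color $c$ uses the DPA transitions of all states of this BSCC. Splicing other loops into it shows that

$$\Gamma(e)\cap[c,\infty)=\Gamma(e^*)$$

for each of these transitions $e$, and $\min\Gamma(e^*)=c$. Therefore, $D(e)>D(e^*)$ whenever $\min\Gamma(e)$ and $c$ have different parities.

During one excursion from $x^*$ back to $x^*$, the scheme declares the player favored by $c$ with probability at least $\varepsilon^{D(e^*)}$. It declares the other player with probability at most $T\varepsilon^{D(e^*)+1}$. Starting from $x^*$, its verdict is thus wrong with probability at most $T\varepsilon$. It stops before reaching a selected state with probability at most $2T\varepsilon$.

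The winning probability and the satisfaction probability therefore differ by at most $3T\varepsilon=\epsilon$ under every pure memoryless pair. Such strategies are optimal for both players in parity games [19] and in turn-based discounted games [21], so the values also differ by at most $\epsilon$. ∎

## IV. A Polynomial Horizon for Every Task

In this section, we construct a scheme whose horizon does not depend on the number of colors. Its main part converts random transitions into choices, and a *judge* reads the resulting colors. We construct the judge first.

### A. The Judge

Let $N=3n^3$. For a word of colors $k_1\dots k_{N-1}$ and positions $0\le i<t<N$, write

$$\mathrm{top}(i,t)=\max\{k_{i+1},\dots,k_t\}.$$

The word is **consistent** with player $p$ if there is a sequence $x_0,\dots,x_{N-1}$ with at most $n$ distinct entries such that $\mathrm{top}(i,t)$ favors $p$ whenever $i<t$ and $x_i=x_t$.

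**Lemma 2.** *There is a deterministic automaton that reads $N-1$ colors and outputs a player, such that it outputs $p$ on every word consistent with $p$. Its number of states is at most*

$$J(n,\kappa)=n^{O(1)}\min\big\{(\kappa\log n)^{O(\log n)},\ (\log n)^{O(\kappa)}\big\}.\tag{2}$$

The judge holds a vote among the pairs $(i,t)$, in which each pair has weight $1/(t-i)$. The total weight is about $N\ln N$. The next lemma, an entropy estimate in the spirit of [22], bounds the weight of the wrong votes.

**Lemma 3.** *If a word is consistent with $p$, then the pairs $(i,t)$ for which $\mathrm{top}(i,t)$ does not favor $p$ have total weight at most $N\ln n$.*

*Proof.* Call these pairs bad. We show by induction that, in an interval of $b$ positions carrying $r$ distinct entries $x_i$, the bad pairs weigh at most $b\ln r$. This is trivial for $b=1$.

Otherwise, cut the interval at an occurrence of its largest color. Let the two parts have $b_1,b_2$ positions and $r_1,r_2$ distinct entries. If this color favors $p$, no pair across the cut is bad, and the claim follows from $r_1,r_2\le r$.

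If the color does not favor $p$, consistency implies that the two parts share no entry, so $r=r_1+r_2$. By convexity, the pairs across the cut weigh

$$\sum_{i=1}^{b_1}\sum_{j=1}^{b_2}\frac1{i+j-1}\le\int_0^{b_1}\!\!\int_0^{b_2}\frac{\mathrm du\,\mathrm dv}{u+v}=b_1\ln\frac b{b_1}+b_2\ln\frac b{b_2}.$$

Adding the bounds for the two parts and using the concavity of the logarithm, we obtain at most

$$b_1\ln\frac{br_1}{b_1}+b_2\ln\frac{br_2}{b_2}\le b\ln(r_1+r_2).\qquad∎$$

*Proof of Lemma 2.* We approximate the vote by grouping past positions into blocks of growing size, as in exponential histograms [23].

*Blocks.* A dyadic interval is a set $\{a2^j,\dots,(a+1)2^j-1\}$. At time $t$, a dyadic interval $B\subseteq\{0,\dots,t-1\}$ is *admissible* if $|B|=1$ or $16|B|\le t-\max B$. Admissibility passes to dyadic subintervals and to later times.

The *blocks* are the maximal admissible intervals. They partition $\{0,\dots,t-1\}$ and can only merge as $t$ grows. Every block satisfies $t-\max B<33|B|$, since otherwise its dyadic parent would be admissible. Hence, there are at most $33$ blocks of each size and $O(\log n)$ blocks in all.

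*Updates.* Let $\lambda=16\lceil\log_2N\rceil$. The judge stores $t$ and a score, initially zero. For each block $B$, it stores the color $c(B)=\mathrm{top}(\min B,t)$ and a number $f(B)\in[0,1]$. On reading $k_t$, it proceeds as follows.

1. It appends the block $\{t-1\}$ with $c=k_t$ and $f=k_t\bmod2$.
2. While two blocks are the halves of an admissible interval, it merges them. The new $c$ is that of the older half. The new $f$ is the average of the two old values, rounded down to a multiple of $1/\lambda$.
3. It *refreshes* every block with $c(B)\le k_t$ by setting $c(B)=k_t$ and $f(B)=k_t\bmod2$.
4. It adds $\sum_B|B|\,w_t(B)\,(2f(B)-1)$ to the score, where $w_t(B)=N^{-2}\lfloor N^2/(t-\min B)\rfloor$.

After $N-1$ colors, it outputs the controller if the score is positive, and the adversary otherwise.

*Weights.* For $i\in B$, put $w_t(i)=w_t(B)$. This is nondecreasing in $i$, and admissibility gives

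$$\frac{16}{17(t-i)}-\frac1{N^2}\le w_t(i)\le\frac1{t-i}.$$

We have $\sum_{i<t}1/(t-i)=N\big(\sum_{j=1}^N1/j-1\big)\ge N(\ln N-\tfrac12)$. The total weight $W=\sum_{i<t}w_t(i)$ therefore satisfies

$$W\ge\tfrac{16}{17}N(\ln N-1)>\tfrac{48}{17}N\ln n.\tag{3}$$

*Errors.* Fix $t$. Let $\beta_i\in\{0,1\}$ be the parity of the color read at the last refresh of a block containing $i$. Each level of merging adds a rounding error of at most $1/\lambda$. So $f(B)$ is within $1/16$ of the average of $\beta_i$ over $B$.

Next, consider a nonempty level set $I=\{i<t:\mathrm{top}(i,t)=c\}$, which is an interval, and let $u=\max I+1$. Then $k_u=c$, and all later colors up to time $t$ are smaller. At time $u$, every block contained in $I$ was refreshed. No block meeting $I$ has been refreshed since.

At most one other block $B$ met $I$ at time $u$, namely the one containing both $\min I-1$ and $\min I$. It satisfied $16|B|\le u-\max B\le|I|$. Thus, $\beta_i=c\bmod2$ throughout $I$, except on its at most $|I|/16$ oldest positions. Since $w_t$ is nondecreasing, these positions carry at most $1/16$ of the weight of $I$.

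The score credits the share $f(B)$ of each block's weight to the controller and the rest to the adversary. Suppose that the word is consistent with $p$. By Lemma 3, (3) and the two error bounds, the weight credited to the opponent is less than

$$\Big(\tfrac{17}{48}+\tfrac1{16}+\tfrac1{16}\Big)W<\tfrac12W.$$

Hence, the judge outputs $p$.

*Size.* The time and the score take $n^{O(1)}$ values. Each block takes at most $\kappa(\lambda+1)$ values, which gives the first bound in (2).

For the second bound, the colors $c(B)$ are monotone along the blocks, so they are determined by $\kappa$ block indices. A block contained in a level set $I$ is a union of blocks refreshed at time $\max I+1$, so it has $f(B)=c(B)\bmod2$. There are at most $\kappa-1$ other blocks. ∎

### B. The Bidding Scheme

We say that a step is taken *at the risk $r$ of player $p$* if the scheme stops after it with probability $r$, independently of its outcome, and declares that $p$ loses. Set

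$$\eta=\frac{\epsilon}{2T},\qquad\zeta=\frac{\epsilon^2}{24\,n^4T^2}.$$

**Definition 4.** The **bidding scheme** proceeds in rounds. The action of every step is announced beforehand, and an owner who takes a different action loses at once. A round that starts in state $x$ is played as follows.

1. **Announce.** The owner of $x$ announces an action $a$.
2. **Bid.** The controller and then the adversary send one message each. A player may *call*, *pass*, or *bid* a color that favors the opponent.
3. **Call.** If a player has called, $a$ is taken at the risk $\eta$ of the first caller. The judge is reset, and the next round starts in the resulting state.
4. **Steer.** Otherwise, let $k$ be the maximum of $C(x)$ and the bids. The player whom $k$ does not favor *steers*. First, $a$ is taken. After each step, the steering player either announces the next action, regardless of who owns the current state, or *accepts*. Accepting is permitted only immediately after $a$ has been taken in $x$. All these steps are at the risk $\zeta$ of the steering player.
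5. **Judge.** Upon acceptance, $k$ is passed to the judge. If the judge has now read $N-1$ colors since its last reset, the scheme stops with the judge's output as the winner. Otherwise, the next round starts in the current state.

A call buys one unbiased transition. A winning bid buys the right to bring the game back to $x$ and try $a$ again. The colors seen on the way back are ignored. The environment is never reset, and the scheme uses no information about $P$.

**Theorem 2.** *For every LTL task, the bidding scheme is $\epsilon$-faithful on all games with at most $n$ product states and recurrence time at most $T$. Its horizon is at most $120\,n^4T^2/\epsilon^2$, and it has $O(n|A|^2\kappa^2)\,J(n,\kappa)$ memory states. The same holds if some actions are removed from the product game, leaving at least one in each state.*

The memory thus consists of $O(\log|A|+\log n\cdot\log(\kappa\log n))$ bits, independently of $T$ and $\epsilon$. For a fixed task, the number of memory states is polynomial in $n$, with a degree that does not depend on the task.

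### C. Correctness

The proof needs two lemmas about optimal play. Fix either player $p$, a pure memoryless strategy $\sigma$ that is optimal for $p$ from every state, and the value function $v:X\to[0,1]$ of $p$. A state-action pair $(x,a)$ is *allowed* if the opponent owns $x$ or $a=\sigma(x)$.

An *end component* (EC) is a nonempty set of allowed pairs whose states are closed under, and strongly connected by, the transitions of these pairs. We use two standard facts [1]. The union of two ECs that share a state is an EC. In an EC, any nonempty set of its states can be reached almost surely by fixing one pair of the EC in each of its other states.

Let $K$ be the union of all ECs. For a color $j$, let $K_j$ be the union of the ECs all of whose colors are at most $j$. A pair $(x,a)$ is **$j$-open** if it lies in $K\setminus K_j$ and $C(x)\le j$.

**Lemma 4.**

*(a) Every allowed pair satisfies $v(x)\le\sum_yP(x,a,y)v(y)$. The function $v$ is constant on each EC. If it is positive there, the largest color of the EC favors $p$.*

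*(b) There is a function $h:X\to[0,T]$, constant on each EC, such that $h(x)\ge1+\sum_yP(x,a,y)h(y)$ for every allowed pair outside $K$.*

*Proof.* (a) The inequality holds because $v$ is the smallest winning probability of $p$ that the opponent can enforce against $\sigma$. In an EC, it forces all successors of a state with the largest value to have that value too. Strong connectivity then makes $v$ constant. By choosing uniformly among the pairs of the EC, the opponent can stay in it and almost surely visit all its states infinitely often. If its largest color favors the opponent, $v$ is therefore zero there.

(b) Form an MDP by collapsing each maximal EC to a single node. Its actions are the allowed pairs outside $K$, each with reward $1$. Each collapsed node also has a terminating action with reward $0$.

A pure memoryless policy of this MDP lifts to a pure memoryless strategy pair of the game: in each maximal EC, we move to the selected pair, or stay forever if termination is selected. The pairs used in a BSCC form an EC, so pairs outside $K$ are used only before a BSCC is reached. Every such policy therefore has expected total reward at most $T$ and terminates almost surely.

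In a finite MDP where all pure memoryless policies terminate, their maximal expected total reward satisfies the Bellman equation [24]. We take $h$ to be this maximum. ∎

The next lemma shows that a steering player can make progress in time linear in $T$, separately for each color.

**Lemma 5.** *For each color $j$, there is a function $g_j:X\to\mathbb N$ with the following properties.*

*(a) If $(x,a)\in K_j$, then $g_j(y)=g_j(x)$ for every successor $y$ of $(x,a)$.*

*(b) If $(x,a)$ is $j$-open, then there is a pure memoryless strategy pair that takes $a$ in $x$ and has the following property. Starting from $x$, a transition from $x$ to some $y$ with $g_j(y)<g_j(x)$ occurs within $2nT$ steps in expectation.*

*Proof.* We treat each maximal EC $E$ separately and set $g_j=0$ outside the ECs. Partition the states of $E$ into *cells*: the state sets of the maximal ECs contained in $E\cap K_j$, and singletons for the remaining states. We remove the cells one at a time and let $g_j(x)$ be the stage at which the cell of $x$ is removed. Pairs in $K_j$ do not leave their cell, so (a) holds for any order of removal.

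Let $U$ be the union of the remaining cells. Call a $j$-open pair $(x,a)$ with $x\in U$ *fast* if some pure memoryless strategy pair that takes $a$ in $x$, started in $x$, makes a transition from $x$ to a state outside $U$ within $2nT$ steps in expectation. It suffices to show that some remaining cell has no $j$-open pair that is not fast. Removing such a cell at every stage gives (b).

Suppose instead that every remaining cell has a $j$-open pair that is not fast, and select one in each. All colors in $U$ are then at most $j$. In the other states of each remaining cell, fix pairs of $K_j$ that lead almost surely to the selected pair. In the states of $E$ outside $U$, fix pairs of $E$ that lead almost surely to $U$. Extend these choices arbitrarily to a pure memoryless strategy pair.

The induced chain has a BSCC $\mathcal V$ among the states of $E$. It meets $U$, so it uses a selected pair. If $\mathcal V\subseteq U$, its pairs form an EC with colors at most $j$. This would put a selected pair in $K_j$, which is impossible. Hence, $\mathcal V$ has states both inside and outside $U$.

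A round trip between two such states takes at most $2T$ steps in expectation and leaves $U$ at least once. The long-run frequency of transitions out of $U$ is thus at least $1/(2T)$. Writing $\omega$ for the stationary distribution on $\mathcal V$ and $a_x$ for the action fixed in $x$, we find $x\in\mathcal V\cap U$ with

$$\omega(x)\,P(x,a_x,X\setminus U)\ge\frac1{2nT}.$$

Pairs of $K_j$ do not leave their cell, so $(x,a_x)$ is a selected pair. An excursion from $x$ has mean length $1/\omega(x)$, and its first transition leaves $U$ with probability $P(x,a_x,X\setminus U)$. By Wald's identity, such a transition occurs within $2nT$ steps in expectation. The selected pair is therefore fast, a contradiction. ∎

*Proof of Theorem 2.* Every step stops the scheme with probability at least $\zeta$, and there are at most five moves per step. The horizon is thus at most $5/\zeta=120\,n^4T^2/\epsilon^2$. The memory holds the state of the judge, the pair $(x,a)$, the bids, the next announced action, and the phase of the round. This gives the stated size.

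For faithfulness, we show that each player $p$ can win with probability at least $v(x_{\mathrm{init}})-\epsilon$. This suffices because the two players' values sum to one. Player $p$ uses the following strategy.

- It always takes the announced action, and it announces $\sigma(x)$ when a round starts in its own state $x$. The pair $(x,a)$ of every round is therefore allowed.
- It calls if and only if $(x,a)\notin K$.
- Otherwise, it bids the largest color $j$ that favors the opponent and for which $(x,a)$ is $j$-open. It passes if there is none.
- When it steers with color $k$ and $(x,a)$ is $k$-open, it follows Lemma 5(b) and accepts at the first transition from $x$ that decreases $g_k$. When it steers in any other case, it accepts after the first step.

Fix any strategy of the opponent. A new *session* begins at the start of the play and after each call.

*Step 1: The judge rules for $p$ whenever $v$ is positive.* Suppose that a session completes $N-1$ rounds without a call. Let $x_0,\dots,x_{N-1}$ be the states between its rounds and $k_1,\dots,k_{N-1}$ the colors passed to the judge. The pair of round $u$ lies in $K$, and $x_u$ is one of its successors, no matter who steered. By Lemma 4(a), $v$ has the same value at all $x_u$. Assume that this value is positive.

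We claim that the colors are consistent with $p$. Suppose that $x_i=x_t$ with $i<t$, and that $j=\mathrm{top}(i,t)$ favors the opponent. For $i<u\le t$, we have $C(x_{u-1})\le k_u\le j$, so there are two cases.

- The pair of round $u$ lies in $K_j$. Then $g_j(x_u)=g_j(x_{u-1})$.
- The pair is $j$-open. Then $p$ bid at least $j$, so $k_u=j$. Hence, $p$ steered and $g_j(x_u)<g_j(x_{u-1})$.

Now take such a round with $k_u=j$. The opponent can only bid colors that favor $p$, so either $p$ bid $j$ or $C(x_{u-1})=j$. If $p$ bid $j$, the pair is $j$-open. If $C(x_{u-1})=j$, the pair cannot lie in $K_j$, since it would then belong to an EC with positive value and largest color $j$, contrary to Lemma 4(a). So the second case occurs at least once, and $g_j(x_t)<g_j(x_i)$. This contradicts $x_i=x_t$ and proves the claim. By Lemma 2, the judge outputs $p$.

*Step 2: The risks taken by $p$ are small.* Let $\mathcal E$ be the event that the scheme stops because of a risk of $p$.

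If the pair of a round lies outside $K$, somebody calls and the next state is drawn from $P$. By Lemma 4(b), $h$ then decreases by at least $1$ in expectation. If the pair lies in $K$, the next round starts with the same value of $h$. The expected number of rounds of the first kind is therefore at most $T$. The calls of $p$ thus contribute at most $\eta T=\epsilon/2$ to $\Pr(\mathcal E)$.

Each call stops the scheme with probability at least $\eta$, so the expected number of sessions is at most $1/\eta$. A session has fewer than $N$ steering phases. Given the past, each phase steered by $p$ lasts at most $2nT$ steps in expectation. Steering thus contributes at most

$$\zeta\cdot2nT\cdot\frac N\eta=\frac\epsilon2.$$

Hence, $\Pr(\mathcal E)\le\epsilon$.

*Step 3: The value is preserved.* Let $Y_r$ be the value of $v$ at the start of round $r$. Once the scheme has stopped, set $Y_r=1$ if $p$ has won or $\mathcal E$ has occurred, and $Y_r=0$ otherwise.

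In a round with a call, $Y$ does not decrease in expectation, by Lemma 4(a) and because stopping in such a round sets it to $1$. In a round without a call, $Y$ does not decrease at all. Indeed, the next round starts with the same value of $v$, and the only way of stopping that gives $Y=0$ is a verdict against $p$. By Step 1, this requires that $v$ is already zero.

Thus, $(Y_r)$ is a bounded submartingale. The scheme stops almost surely, so

$$\Pr(p\text{ wins})+\Pr(\mathcal E)\ge v(x_{\mathrm{init}}).$$

Together with Step 2, this proves faithfulness. The argument applies to any finite parity game that satisfies Definition 1. Removing actions preserves this property, which gives the last statement of the theorem. ∎

## V. From Values to Controller Strategies

The bidding scheme is meant for training, where the learner chooses the moves of both players, as in [4]. Its strategies contain bids and steering and are not themselves deployed. Instead, we obtain a controller by fixing one action at a time.

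**Algorithm 1.** *Controller synthesis from value estimates.*

1. Start with the product game.
2. For each controller state $x$ in turn:
   - for each action $a$, remove all other actions of $x$, and estimate to within $\epsilon/(4n)$ the value of the bidding scheme with accuracy $\epsilon/(4n)$ on the resulting game;
   - permanently keep in $x$ only an action with the largest estimate.
3. Return the remaining controller strategy, with the DPA as its memory.

Each estimate concerns an ordinary finite discounted game that can be simulated from trajectories of the unknown SG. It can be computed by any learning algorithm for such games, for example minimax-Q [25] under its usual convergence conditions.

**Theorem 3.** *Suppose that the game has recurrence time at most $T$. Algorithm 1 requests at most $n|A|$ value estimates, each for a game with horizon at most $1920\,n^6T^2/\epsilon^2$. If the estimates have the requested accuracy, the returned controller satisfies $\varphi$ with probability at least $\mathrm{Val}(\mathcal G)-\epsilon$ against every adversary. For all sufficiently small $\epsilon$, it is optimal.*

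*Proof.* The horizon bound follows from Theorem 2. By the same theorem, each estimate is within $\epsilon/(2n)$ of the parity value of the corresponding restricted game.

The current game has a pure memoryless optimal strategy, so some action in $x$ preserves its value. Keeping the action with the largest estimate therefore loses at most $\epsilon/n$. After at most $n$ stages, a single controller strategy remains, and the total loss is at most $\epsilon$.

Finally, there are only finitely many pure memoryless strategies. If $\epsilon$ is smaller than the loss of every suboptimal one, the returned strategy is optimal. ∎

## VI. Case Studies

We illustrate the bounds analytically on two tasks.

### A. Robot Navigation

The first case study of [4] uses the task

$$\big((\lozenge\square\,\mathit{work}\wedge\square\lozenge\,\mathit{charge}\wedge\square\lozenge\,\mathit{region})\vee\lozenge\square\,\mathit{charge}\big)\wedge\square\neg\mathit{danger}.$$

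Let $\Sigma_i$ consist of the first $i$ of the labels $\{\mathit{work},\mathit{charge}\}$, $\{\mathit{work}\}$, $\{\mathit{work},\mathit{region}\}$ and $\emptyset$. A word over $\Sigma_4$ whose recurring labels are exactly $\Sigma_i$ satisfies the task if and only if $i$ is odd.

In any DPA for the task, choose sets $Q_4\supseteq\dots\supseteq Q_1$, reachable over $\Sigma_4$, such that $Q_i$ is a bottom component of the $\Sigma_i$-transitions. At a state of $Q_1$, take for each $i$ a loop that uses exactly the $\Sigma_i$-transitions of $Q_i$. The colors of these loops are nondecreasing and alternate in parity, so $d\ge4$.

Every faithful action-blind scheme for this task therefore has horizon $\Omega(T^4)$ on games of a fixed size. The bidding scheme has horizon $O(T^2)$ on the same games.

### B. Many Colors

Consider the parity condition on $\kappa\ge2$ colors read directly from the labels. It is expressible in LTL and has a one-state DPA with $d=\kappa$ and $\ell=1$. For $T=6\kappa^2$, Theorem 1 gives games with at most $\kappa+2$ states on which an $\epsilon$-faithful action-blind scheme needs horizon at least $(1-2\epsilon)(\kappa^\kappa-1)$. In particular, no action-blind scheme has a horizon that is quasi-polynomial in $n$, $\kappa$ and $T$. On the same games, the bidding scheme has horizon $O(\kappa^8/\epsilon^2)$.

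## VII. Conclusions

We determined when LTL tasks in SGs admit rewards with a short horizon. If the rewards observe only the states, the optimal exponent of the recurrence time is the alternation depth of the task, and the rewards of [4] attain it after recoloring. If they also observe the actions, a horizon quadratic in the recurrence time suffices for every task, with polylogarithmically many bits of memory.

The bidding scheme needs an upper bound on the recurrence time, and its number of memory states is quasi-polynomial when the number of colors is unbounded. We have not optimized its constants or tested it experimentally. It remains open whether the same memory allows a horizon linear in $T$, and whether a controller can be read off a single run.
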